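\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ph}{\widehat\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A proof of the fullRSB formula for hard spheres\\ with random shifts in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The full replica-symmetry-breaking (fullRSB) theory of hard spheres in infinite dimension was obtained by Charbonneau, Kurchan, Parisi, Urbani and Zamponi (CKPUZ) with the replica method. Its consequences for jamming, including the identity $a+b=1$ of Parisi and Zamponi, take its variational formula for granted. We prove this formula for spheres with random shifts (the Mari--Kurchan model). Each sphere is held at a prescribed distance from a reference position, and collective displacements are excluded. For every scaled density, every cage size and every Monasson parameter $0<m<1$, the quantity $(Nd)^{-1}\log\E Z^m$ converges, as $N\to\infty$ and then $d\to\infty$, to the minimum of the CKPUZ functional with an explicit cage term added. The limit $m\to0$ gives the exponential rate of the probability that the cages contain a packing. Minimizing profiles exist and solve the corresponding CKPUZ equations. If the cages are not too small and that rate is negative, the number of replica-symmetry-breaking steps diverges as $m\to0$, and the profile obeys $\gamma(y)\le Cy^{-1/3}$. No scaling ansatz is used. The main new ingredient is that the interaction term of the functional is concave.
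\end{abstract}

\section{Introduction and motivation}

\subsection{The exact theory of hard spheres and its status}

The mean-field theory of glasses and jamming rests on one formula: the replicated entropy of hard spheres in dimension $d\to\infty$, as a functional of a profile of mean square displacements~\cite{KPZ,CKPUZ}. It is computed for an integer number $m$ of coupled copies, following Monasson~\cite{Monasson}. It is then continued to $0<m<1$ with Parisi's ansatz. Jamming is the limit $m\to0$.

Parisi and Zamponi~\cite{PZ} proved that the exponents of the scaling solution of the resulting equations satisfy $a+b=1$. The first problem they leave open is the foundation of the theory. They ask for a hard-sphere counterpart of the theorems of Talagrand and Panchenko on the Sherrington--Kirkpatrick model~\cite{TalParisi,PanBook}, which would in particular show that the profile exists. We give such a theorem for the model of Mari and Kurchan~\cite{MK}. In this model each pair of spheres sees its separation through an independent random shift. At the level of replicas, it has the same $d\to\infty$ theory as amorphous Euclidean spheres.

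The closest rigorous results concern the spherical perceptron, which Franz and Parisi proposed as a simplified model of jamming~\cite{FP}. Its quenched free energy was recently determined for bounded continuous potentials~\cite{OAI1}; see~\cite{CM} for related work. Gap and force laws at jamming were obtained at margin $-1$ in~\cite{OAI2}. The M\'ezard--Parisi formula has been proved for a class of diluted Ising models~\cite{PanMP}. These results do not cover spheres. A sphere system has $N\gg d$ particles on a sparse graph, and each particle has its own overlap. The replica formula has a single profile, so one must show that nothing is gained by giving different profiles to different particles. One must also handle a hard core and fractional moments.

\subsection{The model and the results}

Take $N$ particles in a $d$-dimensional cubic torus of volume $V$. Let $NV_d/V=d\ph$, where $V_d$ is the volume of the unit ball; the packing fraction is then $2^{-d}d\ph$. Let $A_{ij}$, $i<j$, be independent uniform shifts. The scaled gap of a pair is
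\[
h_{ij}=d\,\bigl(|X_i-X_j+A_{ij}|-1\bigr),
\]
and its Boltzmann weight is $w(h_{ij})$, with $w=e^{-v}$. We assume that $v:\R\to[0,\infty]$ is convex, non-increasing and zero on $[0,\infty)$. Hard spheres have $w(h)=\mathbf 1_{h\ge0}$. Harmonic spheres at any positive temperature are also included.

Fix a reference configuration $Y$ and a cage size $r>0$. Put $X_i=Y_i+\sqrt{r/2d}\,\sigma_i$, with $\sigma_i$ on the unit sphere of $\R^d$, and define
\begin{equation}\label{eq:Z}
Z=\int_\Omega\prod_{i<j}w(h_{ij})\,\dd\sigma,\qquad
\Omega=\Bigl\{\sigma:\ \frac1{N^2}\sum_{i,j}(\sigma_i\cdot\sigma_j)^2\le d^{-1/2}\Bigr\}.
\end{equation}
Here $\dd\sigma$ is the uniform probability. The set $\Omega$ has probability close to one. It excludes collective displacements such as a global translation. The law of $Z$ does not depend on $Y$. Thus $\E Z^m$ is Monasson's partition function $V^{-N}\int Z^m\,\dd Y$, averaged over the shifts.

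A \emph{path} is a right-continuous non-decreasing function $q:[m,1)\to[0,1]$. A \emph{step path} takes finitely many values. Set
\[
x(t)=m+\bigl|\{u:q(u)\le t\}\bigr|,\qquad \lambda(t)=\int_t^1x(s)\,\dd s,\qquad
\nu(\dd h)=\tfrac12\ph\,e^{h-r/2}\dd h .
\]
Let $f$ solve the Parisi equation, with primes denoting $h$-derivatives,
\begin{equation}\label{eq:pde}
\partial_tf+\frac r2\bigl(f''+x(t)f'^2\bigr)=0,\qquad f(1,h)=-v(h).
\end{equation}
The functional is $\cP=S+\Psi$, where
\begin{equation}\label{eq:P}
S(q)=\frac12\int_0^1\Bigl(\frac1{\lambda(t)}-\frac1{1-t}\Bigr)\dd t,\qquad
\Psi(q)=\frac1m\int\bigl(e^{mf(0,h)}-1\bigr)\nu(\dd h).
\end{equation}
The term $S\in[0,\infty]$ is the entropy of Crisanti and Sommers~\cite{CS}. For a step path, $e^{xf}$ solves a backward heat equation on each interval where $x$ is constant, and this defines $f$. We show below that $\Psi$ extends to all paths by continuity in $L^1$. We write $a_{N,d}\to a$ when $\lim_{d\to\infty}\limsup_{N\to\infty}|a_{N,d}-a|=0$.

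\begin{theorem}\label{thm:main}
For all $\ph,r>0$, all $m\in(0,1)$ and every $v$ as above, $\cP$ attains its minimum, and
\[
\frac1{Nd}\log\E Z^m\ \to\ m\min_q\cP(q).
\]
\end{theorem}

To recognize the CKPUZ functional, use the mean square displacement $\Delta(u)=r(1-q(u))$. Equation~\eqref{eq:Salt} below gives
\begin{equation}\label{eq:ckpuz}
2m\cP=-m\int_m^1\frac{\dd u}{u^2}\log\Bigl[u\Delta(u)+\int_u^1\Delta\Bigr]-\ph\,\mathcal F(\Delta)
+\log\Bigl(1+\frac1{mr}\int_m^1\Delta\Bigr)+\log(mr^{1-m}).
\end{equation}
Here $\mathcal F=-2m\Psi/\ph$ depends on $\Delta$ but not on $r$, because $e^{mf}$ solves the heat equation for $t<q(m)$. The first two terms are those of~\cite[Eqs.~(1), (15), (29)]{CKPUZ}. The third comes from the cage and vanishes as $r\to\infty$ at fixed $\Delta$. The fourth is a constant. Some cage is needed, since the first two terms are unbounded below as $\Delta\to\infty$.

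Now consider hard spheres. Since $Z\le1$, Theorem~\ref{thm:main} shows that $m\min\cP$ increases to a limit $\Sigma_J\le0$ as $m\downarrow0$.

\begin{theorem}\label{thm:prob}
For hard spheres and all $\ph,r>0$,
\[
\frac1{Nd}\log\Prob\bigl(\text{some }\sigma\in\Omega\text{ has all }h_{ij}\ge0\bigr)\ \to\ \Sigma_J .
\]
\end{theorem}

To describe the minimizers, let $P(t,h)$ be the density at time $t$ of the diffusion
\begin{equation}\label{eq:sde}
\dd H_t=r\,x(t)f'(t,H_t)\,\dd t+\sqrt r\,\dd B_t,
\end{equation}
started from the infinite measure $e^{mf(0,h)}\nu(\dd h)$. The variables of~\cite{CKPUZ,PZ} are, for $1\le y<1/m$ and $t=q(my)$,
\[
\gamma(y)=\frac{r\lambda(t)}m,\qquad \kappa(y)=m^2\!\int Pf'^2\dd h,\qquad F=-r\lambda(t)f''.
\]
Put also $\gamma_*=r\lambda(0)/m\ge r$ and $\Pi=m|\Psi(q)|-1/\gamma_*$.

\begin{theorem}\label{thm:profile}
Consider hard spheres, and let $q$ be any minimizer of $\cP$.

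\textup{(a)} For all $y\in[1,1/m)$,
\begin{equation}\label{eq:EL}
\frac1{\gamma(y)}-\frac1{\gamma_*}=y\kappa(y)-\int_1^y\kappa,\qquad
\int PF^2\dd h\le1,\qquad \int PF\,\dd h=1+\Pi\gamma(y).
\end{equation}
The inequality is an equality whenever $q(my)$ is not isolated in the range of $q$.

\textup{(b)} Suppose that $r\ge2$ and $\Sigma_J<0$. (At fixed $r$, the latter holds for all large $\ph$.) There are $C,m_0>0$, depending only on $r$ and $\ph$, such that for $m<m_0$
\[
1/C\le\Pi\le C,\qquad \gamma(y)\le Cy^{-1/3},\qquad \Delta(1^-)\le Cm^{4/3}.
\]
Moreover, for every $k$ and all small enough $m$, every minimizer takes more than $k$ values.
\end{theorem}

The first relation in Eq.~\eqref{eq:EL} is the closure equation for the profile used in~\cite{PZ}, with the cage term $1/\gamma_*$. The second is the replicon condition. Where it is saturated, subtraction gives $\int PF(1-F)\,\dd h=\Pi\gamma(y)$. Under the scaling ansatz this reads $y^{a-b}\propto y^{-c}$, which is the identity $a+b=1$. In the theory, $\int PF\,\dd h$ at large $y$ counts contacts per degree of freedom, so (a) and (b) give its isostatic value one. The predicted exponents in (b) are $0.41574$ and $1.41574$~\cite{CKPUZ}.

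\subsection{Strategy of the proof}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item \textbf{Concavity (Sec.~\ref{sec:func}).} The term $\Psi$ is concave in $q$. This is not obvious, because $\Psi$ involves the exponential of $f$. We apply Pr\'ekopa's theorem to the radial measure $e^h\dd h$. Its infinite mass turns log-concavity into concavity.
\item \textbf{One path per particle (Sec.~\ref{sec:casc}).} We couple the system to a Ruelle cascade with many levels and synchronize every particle with it. This costs $O(1)$ per particle, on a scale of $d$. A new constraint between $i$ and $j$ then contributes $\Psi(\frac{q_i+q_j}2)$.
\item \textbf{Two interpolations (Sec.~\ref{sec:interp}).} The tangent inequality for $\Psi$ gives the upper bound. The midpoint inequality bounds the system below by $N$ independent one-particle problems.
\item \textbf{The one-particle problem (Sec.~\ref{sec:one}).} We bound it below by adding a small fraction of its coordinates at a time.
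\end{enumerate}

Synchronization is due to Panchenko~\cite{PanMulti}, and its use against a fine external cascade to Mourrat~\cite{MouNC}. The interpolations descend from~\cite{Guerra,GT,FL,ASS}. Fractional moments were treated for the Sherrington--Kirkpatrick model in~\cite{TalLD}. Stochastic control was used to prove convexity of the Parisi functional in~\cite{AC}. For other uses of concavity in this area see~\cite{Ho,CCGM}. The function $F$, the bound $0\le F\le1$ and the test function $F(1-F)$ in Sec.~\ref{sec:jam} come from~\cite{PZ}.

\subsection{What is and is not in this paper}

We assume no ansatz. We quote standard facts on Ruelle cascades, the Ghirlanda--Guerra identities, synchronization, and one spherical integral; they are stated in Sec.~\ref{sec:casc}. We do not use the perceptron theorems mentioned above.

We do not treat spheres without shifts. The average over shifts is inside the logarithm, and $r$ is fixed as $d\to\infty$. Theorem~\ref{thm:profile} is a statement about minimizers of the formula. We do not prove that they are unique, that their range is an interval, or that they converge to the scaling solution.

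\section{The two terms of the functional}\label{sec:func}

For a non-negative, non-decreasing step function $p$ on $[m,1)$, define the affine functional
\[
\ell_p(q)=\frac12\Bigl(p(1^-)-\int_m^1pq\,\dd u\Bigr).
\]
Call $v$ \emph{smooth} if it is finite, convex, non-increasing, zero on $[1,\infty)$, and has bounded derivatives of all positive orders. Set
\[
\Gamma_q(t)=r\int P(t,h)f'(t,h)^2\dd h,\qquad p_q=\Gamma_q\circ q .
\]

\subsection{Concavity of the interaction term}

\begin{lemma}\label{lem:conc}
Let $v$ be smooth, and let $q,\tilde q$ be step paths. Then $p_q$ is non-decreasing, $0\le p_q\le C$, and
\begin{gather}
|\Psi(\tilde q)-\Psi(q)|\le C\|\tilde q-q\|_1,\qquad \|p_{\tilde q}-p_q\|_1\le C\|\tilde q-q\|_1^{1/2},\label{eq:reg}\\
-C\|\tilde q-q\|_\infty^{3/2}\ \le\ (\Psi-\ell_{p_q})(\tilde q)-(\Psi-\ell_{p_q})(q)\ \le\ 0,\label{eq:tangent}
\end{gather}
with $C$ independent of the paths. In particular $\Psi$ is concave in $q$.
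\end{lemma}

\begin{proof}
Equation~\eqref{eq:pde} is the Bellman equation of a control problem:
\begin{equation}\label{eq:control}
f(t,h)=\sup_c\ \E\Bigl[-v\Bigl(h+\int_t^1c_s\dd s+\sqrt r(B_1-B_t)\Bigr)-\int_t^1\frac{c_s^2}{2r\,x(s)}\dd s\Bigr].
\end{equation}
The supremum is over adapted square-integrable $c$, and the optimal trajectory is Eq.~\eqref{eq:sde}. The bracket is jointly concave in $(h,x,c)$. Hence $f$ is jointly concave in $(h,x)$.

\emph{Bounds.} By It\^o's formula,
\begin{equation}\label{eq:ito}
\dd f'(t,H_t)=\sqrt r f''\dd B_t,\qquad \dd f''(t,H_t)=-rxf''^2\dd t+\sqrt rf'''\dd B_t .
\end{equation}
So $f'(t,h)$ and $-f''(t,h)$ both lie between $0$ and $C\,\Prob(H_1\le1\mid H_t=h)$. The drift of $H$ is non-negative, so this is at most $C\chi(h)$, where $\chi(h)=\min(1,e^{-3h})$. Note that $\chi$ is $\nu$-integrable. It follows that $\Gamma_q$ is bounded, non-decreasing and Lipschitz, uniformly in $q$.

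\emph{First variation.} Let $\delta=\|\tilde q-q\|_1=\|\tilde x-x\|_1$. Subtracting the two Parisi equations gives
\begin{equation}\label{eq:FK}
(\tilde f-f)(t,h)=\frac r2\int_t^1(\tilde x-x)(s)\,\E\bigl[\tilde f'(s,\bar H_s)^2\,\big|\,\bar H_t=h\bigr]\dd s,
\end{equation}
where $\bar H$ has drift $rx(f'+\tilde f')/2$. Thus $|\tilde f-f|\le C\delta\chi$. Interpolation with the bound on second derivatives gives $|\tilde f'-f'|\le C\delta^{1/2}\chi$. By Gronwall's lemma, $H$, $\tilde H$ and $\bar H$ stay within $C\delta^{1/2}$ of each other when driven by the same noise. Integration against $\nu$ now gives $\|\Gamma_{\tilde q}-\Gamma_q\|_\infty\le C\delta^{1/2}$, the bounds~\eqref{eq:reg}, and
\begin{equation}\label{eq:var}
\Psi(\tilde q)-\Psi(q)=\frac12\int_0^1(\tilde x-x)\Gamma_q\,\dd t+O(\delta^{3/2})
=-\frac12\int_m^1\dd u\int_{q(u)}^{\tilde q(u)}\Gamma_q\,\dd t+O(\delta^{3/2}).
\end{equation}
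Since $\Gamma_q$ is Lipschitz, this proves the left inequality in Eq.~\eqref{eq:tangent}.

\emph{Concavity.} Let $\nu_L=\nu((-\infty,L])$. By Pr\'ekopa's theorem~\cite{Prekopa}, marginals of log-concave functions are log-concave. So $\int_{-\infty}^Le^{mf(0,h)}\nu(\dd h)$ is log-concave along the segment from $x$ to $\tilde x$. Therefore
\[
\nu_L\log\Bigl(1+\frac1{\nu_L}\int_{-\infty}^L(e^{mf(0,h)}-1)\,\nu(\dd h)\Bigr)
\]
is concave along that segment. As $L\to\infty$ we have $\nu_L\to\infty$, and this expression tends to $m\Psi$. Hence $\Psi$ is concave in $x$, and the remainder in Eq.~\eqref{eq:var} is non-positive. Finally $\int_{q}^{\tilde q}\Gamma_q\ge(\tilde q-q)\Gamma_q(q)$, because $\Gamma_q$ is non-decreasing. This proves the right inequality. A function with an affine majorant touching it at every point is concave.
\end{proof}

\subsection{The entropic term}

Let $p$ take the value $p_l$ on $[\zeta_l,\zeta_{l+1})$, where $m=\zeta_0<\dots<\zeta_{k+1}=1$, and set $p_{-1}=0$. Given $b$, put $b_{k+1}=b$ and $b_l=b_{l+1}-\zeta_l(p_l-p_{l-1})$. Define
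\begin{equation}\label{eq:psi}
\psi(p)=\frac12\inf_{b:\,b_0>0}\Bigl[b-1-\log b+\sum_{l=0}^k\frac1{\zeta_l}\log\frac{b_{l+1}}{b_l}\Bigr].
\end{equation}

\begin{lemma}\label{lem:psi}
$\psi(p)=\min_q\,[S(q)+\ell_p(q)]$, where the minimum is over step paths.
\end{lemma}

\begin{proof}
It suffices to consider step paths with $q(1^-)<1$, since otherwise $S=\infty$. Write $\lambda_*=\lambda(0)$ and $\lambda_u=\lambda(q(u))=1-uq(u)-\int_u^1q$. Both are affine in $q$. Summing over the intervals where $x$ is constant gives
\begin{equation}\label{eq:Salt}
2S=\frac1m\log\lambda_*-\int_m^1\log\lambda_u\frac{\dd u}{u^2},\qquad
\lambda_*=m+m\int_m^1\lambda_u\frac{\dd u}{u^2}.
\end{equation}
Let a dot denote the derivative along a segment of paths. Since $\lambda_u\le\lambda_*$, we have $m\int\lambda_u^2u^{-2}\dd u\le\lambda_*^2$. The Cauchy--Schwarz inequality then gives
\[
2\ddot S=\int_m^1\Bigl(\frac{\dot\lambda_u}{\lambda_u}\Bigr)^2\frac{\dd u}{u^2}-\frac1m\Bigl(\frac{\dot\lambda_*}{\lambda_*}\Bigr)^2\ge0 .
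\]
So $S$ is convex. By Eq.~\eqref{eq:P}, its gradient at $u$ is $\frac12\int_0^{q(u)}\lambda^{-2}\dd t$.

The bracket in Eq.~\eqref{eq:psi} diverges at both ends of its domain, so it has an interior minimizer $b$. Let $q^*$ take the value $q^*_l=\sum_{j\le l}(p_j-p_{j-1})/(b_jb_{j+1})$ on $[\zeta_l,\zeta_{l+1})$. Stationarity in $b$ says that $1-q_k^*=1/b$. Downward induction gives $\lambda(q^*_l)=1/b_{l+1}$ for $l\ge-1$, where $q^*_{-1}=0$. Hence $\int_0^{q^*_l}\lambda^{-2}=p_l$, and $q^*$ minimizes $S+\ell_p$. Moreover $2S(q^*)=\sum_l\zeta_l^{-1}\log(b_{l+1}/b_l)-\log b$, and
\[
2\ell_p(q^*)=\sum_l(p_l-p_{l-1})\Bigl(\zeta_lq_l^*+\frac1{b_{l+1}}\Bigr)=\sum_l(b_{l+1}q^*_l-b_lq^*_{l-1})=b-1 .\qedhere
\]
\end{proof}

\section{One path per particle}\label{sec:casc}

\subsection{Systems coupled to a cascade}

Fix $k\ge1$ and take $\zeta_l=m+(1-m)l/(k+1)$. A \emph{grid path} has a constant value $q_l$ on each $[\zeta_l,\zeta_{l+1})$. Let $(W_\beta)_{\beta\in\mathbb N^k}$ be the unnormalized Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. Scale it so that $\E(\sum W_\beta)^m=1$, which is possible because $m<\zeta_1$. Write $\beta|l$ for the ancestor of $\beta$ at depth $l$, and $\beta\wedge\beta'$ for the depth of the last common ancestor.

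A \emph{system} consists of three things.
\begin{itemize}
\item A finite measure $\mu$ on configurations $\sigma$. Each configuration has finitely many unit vectors $\sigma_i$ as components, called blocks.
\item A Poisson process of constraints $e$, with intensity $\Lambda$ and weights $A_e(\sigma)\in[0,1]$. The constraints with $A_e\not\equiv1$ have finite total intensity.
\item A field $G(\sigma,\beta)=\sum_{l=0}^kG_{\beta|l}(\sigma)$. The summands are independent centered Gaussian processes of bounded variance, whose laws depend only on $l$.
\end{itemize}
The cascade, the constraints and the field are independent. Set
\[
\cZ=\sum_\beta W_\beta\int e^{G(\sigma,\beta)}\prod_eA_e(\sigma)\,\mu(\dd\sigma),\qquad \Phi=\frac1m\log\E\cZ^m .
\]
Let $\av\cdot$ be the Gibbs average over replicas $(\sigma^1,\beta^1),(\sigma^2,\beta^2),\dots$, and let $\Eh[\,\cdot\,]=\E[\cZ^m\,\cdot\,]/\E\cZ^m$. We use three standard facts.

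\medskip\noindent\textbf{(C1) Invariance}~\cite[Ch.~2]{PanBook}. Let $L_k(\beta)$ be the logarithm of the integral in $\cZ$. Put $L_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lL_l}$, where $\E_l$ averages the field at depth $l$. Given the constraints and the root field, $(W_\beta e^{L_k(\beta)})$ has the law of $(e^{L_0}W_\beta)$, up to a relabelling of the tree. Thus $\E\cZ^m=\E e^{mL_0}$. Levels that carry no field do not affect $\Phi$, and $\Phi$ is additive over independent subsystems. The law of the array $(\beta^j\wedge\beta^{j'})$ under $\Eh\av\cdot$ is the same for all systems, and $\beta^1\wedge\beta^2$ is uniform on $\{0,\dots,k\}$.

\medskip\noindent\textbf{(C2) Differentiation.} Let $\Lambda$ and the covariance $\mathcal C$ of $G$ depend affinely on a parameter. Poisson and Gaussian integration by parts give
\begin{equation}\label{eq:deriv}
\dot\Phi=\frac1m\int\Eh\bigl[\av{A_e}^m-1\bigr]\dot\Lambda(\dd e)+\frac12\Eh\av{\dot{\mathcal C}_{11}-(1-m)\dot{\mathcal C}_{12}} .
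\end{equation}
In particular a uniform change of $\mathcal C$ by $\delta$ changes $\Phi$ by at most $\delta$. A \emph{field $p$} on a block $\sigma_i\in\R^n$ has covariance $n\,p_{\beta\wedge\beta'}\,\sigma_i\cdot\sigma_i'$. For a field $tp$, Eq.~\eqref{eq:deriv} gives $\partial_t\Phi=n\ell_p(\bar q_i)$. Here $\bar q_{i,l}$ is the mean of $\sigma_i^1\cdot\sigma_i^2$ under $\Eh\av\cdot$, given $\beta^1\wedge\beta^2=l$.

\medskip\noindent\textbf{(C3) The spherical integral}~\cite{TalSph}; see also~\cite[Prop.~3.1]{MouHJ}. For one uniform block in $\R^n$, with field $p$ and no constraints, $\Phi/n\to\psi(p)$ as $n\to\infty$. By (C2), the convergence is uniform over bounded $p$ on a fixed grid.

\subsection{Changing the weights}

Our constraints carry an offset $\eta\in\R$, with intensity $n\nu(\dd\eta)$, and other random data, averaged by $\E_e$. Let $A,\tilde A$ be two families of weights. We use $|s^m-t^m|\le|s-t|^m$ and H\"older's inequality for $\eta\le L$, and $1-s^m\le1-s$ for $\eta>L$. This gives
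\begin{equation}\label{eq:comp}
\int\E_e\bigl|\av A^m-\av{\tilde A}^m\bigr|\dd\nu\le
\nu_L^{1-m}\Bigl(\sup_\sigma\int_{\eta\le L}\!\E_e|A-\tilde A|\,\dd\nu\Bigr)^m
+\sup_\sigma\int_{\eta>L}\!\E_e(2-A-\tilde A)\,\dd\nu .
\end{equation}
By Eq.~\eqref{eq:deriv}, replacing $A$ by $\tilde A$ changes $m\Phi$ by at most $n$ times the right side. Likewise, deleting constraints of intensity $\Lambda'$ changes $m\Phi$ by at most $\sup_\sigma\int(1-A_e)\,\dd\Lambda'$.

A \emph{Gaussian constraint} has weight $w(\eta+\sqrt r\,z(\sigma))$, where $z$ is a centered Gaussian process of variance at most $2$. For such constraints, the last term of Eq.~\eqref{eq:comp} tends to zero as $L\to\infty$, uniformly in everything else.

\subsection{Synchronization}

Let $(c_j,c_j',n_j)_{j\ge1}$ enumerate $(\mathbb Q\cap[0,1])^2\times\mathbb N$. For non-negative definite kernels $Q,Q'$ with unit diagonal, consider a centered Gaussian field of covariance
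\begin{equation}\label{eq:pert}
s^2\sum_{j\ge1}4^{-j}\xi_j^2\Bigl(\frac{c_jQ+c_j'Q'}2\Bigr)^{n_j},
\end{equation}
where the parameters $\xi_j$ are independent and uniform on $[1,2]$. We quote two results.

\medskip\noindent\textbf{(GG)} Perturb a sequence of random Gibbs measures by such fields, independent of them, with $s\to\infty$. Suppose that the logarithm of the partition function deviates from its mean by $o(s^2)$ in $L^1$, uniformly over $\xi\in[0,3]^{\mathbb N}$. Then the error in each joint Ghirlanda--Guerra identity for the replica arrays of $Q$ and $Q'$ tends to zero on average over $\xi$. This is~\cite[Thm.~3.2]{PanBook} and~\cite[Thm.~2]{PanMulti}; the proof does not use the nature of the configuration space.

\medskip\noindent\textbf{(S)} If limiting arrays satisfy all these identities, then almost surely $Q_{12}$ and $Q'_{12}$ are non-negative and are non-decreasing functions of $Q_{12}+Q'_{12}$~\cite[Thms.~3 and 4]{PanMulti}.

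\medskip
To \emph{perturb} a system, add one field~\eqref{eq:pert} for each block $i$, with $Q=\sigma_i\cdot\sigma_i'$ and $Q'=(1+\beta\wedge\beta')/(k+1)$. Different blocks get independent fields and independent parameters. The binomial expansion shows that the result is again a system. By (C2), $\Phi$ changes by at most $2s^2$ per block. We always compute $\Phi$ and $\Eh$ at fixed $\xi$. Let $q_i$ be a grid path attaining
\[
\vartheta_i=\min_q\ \Eh\av{|\sigma_i^1\cdot\sigma_i^2-q_{\beta^1\wedge\beta^2}|}.
\]
Note that $\|q_i-\bar q_i\|_1\le\vartheta_i$.

\begin{lemma}\label{lem:sync}
There is $s=s(k,m)$ such that $\E_\xi\vartheta_i\le2/k$ for every block of every perturbed system.
\end{lemma}

\begin{proof}
Regard the perturbations of the other blocks as part of the system. If the claim fails, there is a sequence of systems with $s\to\infty$ and $\E_\xi\vartheta_i>2/k$.

Take independent copies of the perturbed system, with the same $\xi$, indexed by $a\in\mathbb N$. Weight them by the points $U_a$ of a Poisson process of intensity $mU^{-1-m}\dd U$. By the invariance of this process~\cite[Thm.~2.6]{PanBook}, the non-zero points $U_a\cZ_a$ have the law of $e^\Phi U_a$. The copies attached to them are independent of these points, and are independent with law $\Eh$. This has two consequences. First, $\log\sum_aU_a\cZ_a-\Phi$ has a fixed integrable law. Second, two replicas fall in the same copy with probability $1-m$, and their conditional law is then $\Eh\av\cdot$.

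On the enlarged space, the perturbation has the form~\eqref{eq:pert} with kernels $\mathbf 1_{a=a'}Q$ and $\mathbf 1_{a=a'}Q'$. So (GG) applies. Since $\vartheta_i$ is bounded, we can choose $\xi$ along the sequence so that all the errors vanish and $\vartheta_i\ge3/(2k)$. Pass to a limit of the arrays. By (S), the values of $\sigma^1_i\cdot\sigma^2_i$ on the events $\{a^1=a^2,\ \beta^1\wedge\beta^2=l\}$ lie in $k+1$ ordered subintervals of $[0,1]$ with disjoint interiors. These events are equally likely. Taking $q_l$ in the $l$th interval gives $\limsup\vartheta_i\le1/(k+1)$, a contradiction.
\end{proof}

What matters is that $s$ depends neither on the number of blocks nor on their dimension.

\subsection{The cost of one constraint}

For a Gaussian constraint independent of the system, put
\[
\mathcal E(z)=\frac1m\int\Eh\,\E_z\bigl[\av{w(\eta+\sqrt r\,z)}^m-1\bigr]\nu(\dd\eta).
\]

\begin{lemma}\label{lem:edge}
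Let $v$ be smooth. There is a concave increasing function $\omega$ with $\omega(0^+)=0$, independent of $k$ and of the system, such that the following holds. If $z$ has covariance $\mathcal C$ and $q$ is a grid path, then
\[
|\mathcal E(z)-\Psi(q)|\le\omega\Bigl(\Eh\av{|\mathcal C(\sigma^1,\sigma^2)-q_{\beta^1\wedge\beta^2}|+|\mathcal C(\sigma^1,\sigma^1)-1|}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $z_\beta$ have covariance $q_{\beta\wedge\beta'}$, and let $z'$ be an independent standard normal variable. The recursion in (C1) solves Eq.~\eqref{eq:pde}. Hence, for the bare cascade,
\begin{equation}\label{eq:PsiC}
\Psi(q)=\frac1m\int\Eh\,\E_z\Bigl[\bigl\langle\E_{z'}w\bigl(\eta+\sqrt r\,z_\beta+\sqrt{r(1-q_k)}\,z'\bigr)\bigr\rangle^m-1\Bigr]\nu(\dd\eta).
\end{equation}
In both $\mathcal E(z)$ and Eq.~\eqref{eq:PsiC}, restrict to $|\eta|\le L$ and replace $t^m$ by a polynomial on $[0,1]$. Both errors can be made uniformly small. The $j$th power of the Gibbs average is an average over $j$ replicas. After the Gaussian expectation, it becomes a fixed, uniformly continuous function of $\eta$ and of their $j\times j$ covariance matrix. In Eq.~\eqref{eq:PsiC} this matrix has unit diagonal and off-diagonal entries $q_{\beta^a\wedge\beta^{a'}}$. By (C1), its law is the same in the given system as in the bare cascade. The hypothesis controls its mean distance from the matrix $\mathcal C(\sigma^a,\sigma^{a'})$. This gives a bounded modulus, and we take a concave majorant of it.
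\end{proof}

\section{From spheres to one particle}\label{sec:interp}

\subsection{Gaussian constraints}

The \emph{pair system} has $\mu=\mathbf 1_\Omega\,\dd\sigma$, no field, and Gaussian constraints of intensity $Nd\,\nu$. Each constraint has $z=g\cdot(\sigma_i-\sigma_j)/\sqrt2$, where $i<j$ is a uniform pair and $g$ is standard normal in $\R^d$. Call its free energy $\Phi_{N,d}$.

\begin{lemma}\label{lem:geom}
For every $v$ in Theorem~\ref{thm:main}, $(\log\E Z^m-m\Phi_{N,d})/Nd\to0$.
\end{lemma}

\begin{proof}
The vectors $R_{ij}=Y_i-Y_j+A_{ij}$ are independent and uniform. At fixed $d$, each one matters only on an event of probability $O(1/N)$. Replace them one at a time by Poisson processes of intensity $\dd R/V$. Before and after, the pair multiplies $\E Z^m$ by $1+\int\Eh[\av{A_R}^m-1]\,\dd R/V+O(N^{-2})$. So $\log\E Z^m$ changes by $O(1)$ in total.

Write $R=(1+(\eta-r/2)/d)\,g/|g|$. The intensity of $\eta$, summed over pairs, is
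\[
\tfrac12(N-1)d\ph\,\bigl(1+(\eta-r/2)/d\bigr)^{d-1}\dd\eta .
\]
On bounded sets this is $(1+o(1))Nd\,\nu$. By convexity of the norm, $h_{ij}\ge\eta-r/2+\sqrt{rd}\,z/|g|$. The last term is sub-Gaussian, uniformly in $d$ and $\sigma$. So in both models we may delete the constraints with $|\eta|>L$, at a cost $o_L(1)Nd$.

For $|\eta|\le L$, Taylor's formula gives
\[
h_{ij}=\eta+\sqrt r\,z-\tfrac r2\,\sigma_i\cdot\sigma_j+o(1)
\]
in probability over $g$, uniformly in $\sigma$ and $\eta$. For $\sigma\in\Omega$, the mean square of $\sigma_i\cdot\sigma_j$ over pairs is $O(d^{-1/2})$. Since $w$ is monotone, $\int[w(h+\delta)-w(h-\delta)]\dd h\le2\delta$. Hence $\int_{|\eta|\le L}\E_e|w(h_{ij})-w(\eta+\sqrt rz)|\dd\nu\to0$ uniformly on $\Omega$. Equation~\eqref{eq:comp} concludes the proof.
\end{proof}

In the rest of this section and in the next, $v$ is smooth. For $\sigma,\sigma'\in\Omega$, the Cauchy--Schwarz inequality for the matrices $N^{-1}\sum\sigma_i\sigma_i^{\mathsf T}$ and $N^{-1}\sum\sigma_i'\sigma_i'^{\mathsf T}$ gives $N^{-2}\sum_{i,j}(\sigma_i\cdot\sigma_j')^2\le d^{-1/2}$. So a pair constraint has covariance $(\sigma_i\cdot\sigma_i'+\sigma_j\cdot\sigma'_j)/2$, up to $O(d^{-1/4})$ on average over pairs. Lemmas~\ref{lem:sync} and~\ref{lem:edge} give, in any perturbed system on $\Omega$,
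\begin{equation}\label{eq:pair}
\E_\xi\E_{ij}\Bigl|\mathcal E(z)-\Psi\Bigl(\frac{q_i+q_j}2\Bigr)\Bigr|\le\omega\bigl(2/k+Cd^{-1/4}\bigr).
\end{equation}
In the next two proofs, $o(1)$ refers to the limits $N\to\infty$, $d\to\infty$, $k\to\infty$, in this order. The perturbation costs $2s^2N=o(Nd)$.

\subsection{The upper bound}

\begin{proposition}\label{prop:up}
$\limsup_d\limsup_N\Phi_{N,d}/Nd\le\inf\cP$.
\end{proposition}

\begin{proof}
Let $q$ be a path on a fixed grid, put $p=p_q$, and let $k$ run over refinements of that grid. Let $\Phi_t$ be the free energy of the perturbed system with pair constraints of intensity $tNd\,\nu$ and a field $(1-t)p$ on each particle. By Eqs.~\eqref{eq:deriv}, \eqref{eq:pair} and~\eqref{eq:tangent},
\[
\frac{\E_\xi\dot\Phi_t}{Nd}=\E_\xi\E_{ij}(\Psi-\ell_p)\Bigl(\frac{q_i+q_j}2\Bigr)+o(1)\le\Psi(q)-\ell_p(q)+o(1).
\]
At $t=0$, drop the restriction to $\Omega$. Then (C3) and Lemma~\ref{lem:psi} give $\Phi_0/Nd\le S(q)+\ell_p(q)+o(1)$. So the limit is at most $\cP(q)$.

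Given any path, replace it on each grid interval by its value at the left end. This does not increase $S$, and $\Psi$ converges as the grid is refined.
\end{proof}

\subsection{Decoupling the particles}

The \emph{one-particle system} in dimension $n$ has one uniform block $\sigma\in\R^n$. Its constraints are Gaussian, with $z=g\cdot\sigma$ and intensity $n\nu$. It is a perceptron with random margins. Call its free energy $\Phi_n$.

\begin{proposition}\label{prop:dec}
$\liminf_d\liminf_N\Phi_{N,d}/Nd\ge\liminf_d\Phi_d/d$.
\end{proposition}

\begin{proof}
On $\Omega$, take pair constraints of intensity $tNd\,\nu$. For each $i$, add constraints $z=g\cdot\sigma_i$ of intensity $(1-t)d\,\nu$. Perturb the system. By concavity of $\Psi$,
\[
\frac{\E_\xi\dot\Phi_t}{Nd}=\E_\xi\E_{ij}\Bigl[\Psi\Bigl(\frac{q_i+q_j}2\Bigr)-\frac{\Psi(q_i)+\Psi(q_j)}2\Bigr]+o(1)\ge o(1).
\]
At $t=0$, remove the perturbation. What remains is $N$ independent one-particle systems, restricted to $\Omega$. Without the restriction, rotation invariance makes the $\sigma_i$ independent and uniform under $\Eh\av\cdot$. The restriction therefore multiplies $\E\cZ^m$ by $\Eh\av{\mathbf 1_\Omega}^m\ge\Eh\av{\mathbf 1_\Omega}\ge1/2$, for large $d$ and $N$.
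\end{proof}

\section{The one-particle problem}\label{sec:one}

\begin{proposition}\label{prop:one}
For smooth $v$, $\liminf_n\Phi_n/n\ge\inf\cP$.
\end{proposition}

\begin{proof}
We take the limits $n\to\infty$, $k\to\infty$, $\eps\to0$, $K\to\infty$, in this order. Divide $[m,1)$ into $K$ equal intervals with left ends $u_1,\dots,u_K$, and let $K$ divide $k+1$. For $\alpha\in[0,3/K]^K$, put
\[
\pi_\alpha(u)=\sum_j\alpha_j^2\,\mathbf 1_{u\ge u_j}\le9/K .
\]
Let $\Phi_n(\alpha)$ be the one-particle free energy with the field $\pi_\alpha$. It does not depend on $k$, and it is within $9n/K$ of $\Phi_n$. Write $\E_\alpha$ for the average over $[1/K,2/K]^K$.

\emph{Step 1: an interpolation.} Split $n=n_1+n_2$ with $n_2=\lfloor\eps n\rfloor$. Consider the perturbed system with two uniform blocks $\sigma_1\in\R^{n_1}$ and $\sigma_2\in\R^{n_2}$, and with
\begin{itemize}
\item constraints $z=\sqrt{1-\eps}\,g_1\cdot\sigma_1+\sqrt\eps\,g_2\cdot\sigma_2$ of intensity $tn\nu$;
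\item constraints $z=g_1\cdot\sigma_1$ of intensity $(1-t)n_1\nu$;
\item the field $\pi_\alpha$ on $\sigma_1$, and a field $(1-t)p$ on $\sigma_2$, where $p$ obeys the bound of Lemma~\ref{lem:conc}.
\end{itemize}
Call its free energy $\Phi_{t,p}(\alpha)$. By (C1) and (C3),
\begin{equation}\label{eq:end0}
\Phi_{0,p}(\alpha)=\Phi_{n_1}(\alpha)+n_2\psi(p)+o(n).
\end{equation}
A uniform unit vector in $\R^n$ has the form $(\sqrt{1-\rho}\,\sigma_1,\sqrt\rho\,\sigma_2)$. Here $\rho$ is independent of the two blocks, and $|\rho-\eps|\le n^{-1/4}$ with probability tending to one. Restrict the integral to this event. Replace $\rho$ by $\eps$, using Eq.~\eqref{eq:comp} and (C2), and remove the field $\pi_\alpha$ from $\sigma_2$. This gives
\begin{equation}\label{eq:end1}
\Phi_n(\alpha)\ge\Phi_{1,p}(\alpha)-9n_2/K-o(n).
\end{equation}

\emph{Step 2: the path of the large block hardly moves.} Put $\phi(\alpha)=\Phi_{n_1}(\alpha)/n_1$. The two kinds of $z$ differ by $O(\sqrt\eps)$ in $L^2$. So Eq.~\eqref{eq:comp} and (C2) give, for large $n$,
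\[
|\Phi_{t,p}(\alpha)/n_1-\phi(\alpha)|\le\delta\qquad\text{for all }t,p,\xi,\alpha,
\]
where $\delta=\delta(\eps)\to0$ as $\eps\to0$. The field is linear in $\alpha$, so $\Phi_{t,p}$ is convex in $\alpha$ by H\"older's inequality. By (C2),
\[
\partial_{\alpha_j}\Phi_{t,p}/n_1=\alpha_j\Bigl(1-\int_{u_j}^1\bar q_1\Bigr).
\]
Compare this derivative with the two difference quotients of step $\tau=\sqrt\delta\le1/K$. It lies in an interval that does not depend on $(t,p,\xi)$, of length
\[
\tau^{-1}\bigl[\phi(\alpha+\tau e_j)+\phi(\alpha-\tau e_j)-2\phi(\alpha)+4\delta\bigr].
\]
Since $|\partial_j\phi|\le6/K$, the $\E_\alpha$-average of this length is at most $C\sqrt\delta$. So $\int_{u_j}^1\bar q_1$ is confined to an interval of mean length at most $CK\sqrt\delta$.

Take $\E_\xi q_1$ at $t=0$ and $p=0$, and average it over each of the $K$ intervals. Call the resulting path $q^\circ=q^\circ(\alpha)$. Any path is within $1/K$ in $L^1$ of its interval averages. Together with Lemma~\ref{lem:sync}, this gives
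\begin{equation}\label{eq:stable}
\E_\alpha\E_\xi\|q_1-q^\circ\|_1\le1/K+CK^2\sqrt\delta+CK/k .
\end{equation}
The bound holds for all $t$, even if $p$ is chosen as a function of $\alpha$. In our order of limits it is eventually at most $2/K$.

\emph{Step 3: the increment.} Choose $p=p_{q^\circ}$. By Lemmas~\ref{lem:sync} and~\ref{lem:edge}, $\dot\Phi_{t,p}/n$ equals
\[
\Psi\bigl((1-\eps)q_1+\eps q_2\bigr)-(1-\eps)\Psi(q_1)-\eps\ell_p(q_2),
\]
up to an error whose $\xi$-average vanishes as $n\to\infty$ and $k\to\infty$. Expand around $q_1$ with Lemma~\ref{lem:conc}. The terms in $q_2$ cancel to leading order, leaving
\[
\eps(\Psi-\ell_p)(q^\circ)+O\bigl(\eps\|q_1-q^\circ\|_1^{1/2}+\eps^{3/2}\bigr).
\]
Let $q^*$ be the minimizer in Lemma~\ref{lem:psi}. By Eq.~\eqref{eq:tangent},
\[
\psi(p)+(\Psi-\ell_p)(q^\circ)\ge(S+\ell_p)(q^*)+(\Psi-\ell_p)(q^*)\ge\inf\cP .
\]
Integrate over $t$ and use Eqs.~\eqref{eq:end0}--\eqref{eq:stable}. For small $\eps$ and all large $n$,
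\[
\E_\alpha\Phi_n(\alpha)\ge\E_\alpha\Phi_{n_1}(\alpha)+(n-n_1)\bigl(\inf\cP-CK^{-1/2}\bigr).
\]
Iterate this inequality until the dimension is bounded. Then divide by $n$, let $n\to\infty$, and let $K\to\infty$.
\end{proof}

\section{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For smooth $v$, Propositions~\ref{prop:up}, \ref{prop:dec} and~\ref{prop:one} give $\Phi_{N,d}/Nd\to\inf\cP$.

For general $v$, take the largest $j$-Lipschitz minorant of $v$ and mollify it at scale $j^{-2}$. This gives smooth $v_j$ with $e^{-v_j}\to w$ almost everywhere. By Eq.~\eqref{eq:comp}, $\Phi_{N,d}/Nd$ converges as $j\to\infty$, uniformly in $N$ and $d$. Equation~\eqref{eq:PsiC} holds for every $v$ and every step path, with the corresponding cascade. The same bound then shows that $\Psi$ converges uniformly on step paths. Hence $\Psi$ extends continuously to all paths, and $\Phi_{N,d}/Nd\to\inf\cP$ for $v$ itself. Lemma~\ref{lem:geom} transfers this limit to $Z$.

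Finally, the set of paths is compact in $L^1$, and $S$ is lower semicontinuous by Fatou's lemma. So the infimum is attained.
\end{proof}

\section{The jamming limit}\label{sec:jam}

From now on $w(h)=\mathbf 1_{h\ge0}$, and constants do not depend on $m$. Write $h_-=\max(-h,0)$, and let $\Theta$ be the standard normal distribution function.

\subsection{Estimates for the hard core}

Equation~\eqref{eq:control} now says that $-f(t,h)$ is the least expected cost of a control that ends in $[0,\infty)$. Use this to define $f$ for any path. We can approximate $x\ge m$ uniformly by step functions, and the cost then changes by a factor tending to one. So this definition agrees with the extension of $\Psi$. For $t<1$,
\begin{equation}\label{eq:hard}
\frac1{x(t)}\log\Theta\Bigl(\frac h{\sqrt{r(1-t)}}\Bigr)\le f\le-\frac{h_-^2}{2r\lambda},\qquad 0\le F\le1,\qquad
\frac{h_-}{r\lambda}\le f'\le\sqrt{\frac{2|f|}{r\lambda}} .
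\end{equation}
The first bound follows from $x(s)\ge x(t)$. The second follows from $\E\int c\ge-h$ and the Cauchy--Schwarz inequality. Concavity gives $F\ge0$. A shift of $h$ by $\delta$ is compensated by subtracting $\delta x(s)/\lambda(t)$ from the control. This exhibits $f+h^2/2r\lambda$ as a supremum of affine functions, so $F\le1$. That convex function is bounded above on $h\le0$, hence non-decreasing. As $f$ is also non-decreasing, this gives the lower bound on $f'$. The upper bound follows from $f\le0$ and $F\le1$.

By these bounds and interior parabolic regularity, $f$ is smooth in $h$ for $t<1$. Equations~\eqref{eq:pde} and~\eqref{eq:ito} hold there, and so does Eq.~\eqref{eq:FK} for changes of $x$ supported away from $t=1$.

For fixed noise, the flow $H_0\mapsto H_t$ has derivative $\exp(-\int_0^txF/\lambda)\ge\lambda(t)/\lambda_*$. Also $H_0\le H_t-\sqrt rB_t$. Changing variables and averaging over the noise, we get
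\begin{equation}\label{eq:dens}
P(t,h)\le\frac{\ph}2\,\frac{\lambda_*}{\lambda(t)}\,e^h .
\end{equation}
With Eq.~\eqref{eq:hard}, this makes all the integrals below converge, locally uniformly in $t<1$. Finally $e^{mf(0,h)}\ge\Theta(h/\sqrt r)$, so
\begin{equation}\label{eq:Psibd}
0\le-m\Psi\le\ph/2,\qquad \Sigma_J\ge-\ph/2 .
\end{equation}

\subsection{The probability of a packing}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
The probability is at least $\E Z^m$ for every $m$, which gives the lower bound.

For the upper bound, put $n=Nd$ and fix large $L,J$ and small $\delta,\rho$. Let $Z'$ keep only the pairs with $|\eta|\le L$, and give them the weight $\exp(-Jh_-/m)$. The number of such pairs is binomial. It is at most $C_Ln$ outside an event of probability $e^{-\ph n}$, which is negligible by Eq.~\eqref{eq:Psibd}.

Suppose that $\sigma^*\in\Omega$ is a packing. Draw the $\sigma_i$ independently and uniformly from the caps $|\sigma_i-\sigma_i^*|\le\rho$. The product of these caps has measure at least $(\rho/3)^n$. We have $\E\sigma_i\sigma_i^{\mathsf T}=(1-c)\sigma_i^*\sigma_i^{*\mathsf T}+cI/d$ for some $c\in(0,1)$. By the law of large numbers, $\sigma\in\Omega$ with probability tending to one as $N\to\infty$, uniformly in $\sigma^*$.

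Also $\E\sigma_i=\theta\sigma_i^*$ with $1-\rho^2\le\theta\le1$, and the covariance matrix of $\sigma_i$ has norm at most $C\rho^2/d$. For a retained pair let $U=\sqrt{r/2d}\,(\sigma_i-\sigma_j)$, and define $U^*$ likewise. Then
\[
|R+\theta U^*|^2=\theta|R+U^*|^2+(1-\theta)|R|^2-\theta(1-\theta)|U^*|^2\ge1-C_L\rho^2/d .
\]
Hence $(h_{ij})_-\le C_L\rho^2+2d\,|(R+\theta U^*)\cdot(U-\theta U^*)|$, which has mean at most $C_L\rho$. By Markov's inequality, a packing therefore forces
\[
Z'^m\ge\tfrac14\exp\bigl[-n\bigl(m\log(3/\rho)+C_LJ\rho\bigr)\bigr].
\]

Let $Z_\delta$ be the partition function with weight $\mathbf 1_{h\ge-\delta}$ on all pairs. For any Gibbs measure,
\[
\av{e^{-Jh_-/m}}^m\le\av{\mathbf 1_{h\ge-\delta}}^m+e^{-J\delta}.
\]
Pass to Poisson constraints as in Lemma~\ref{lem:geom}, and apply Eq.~\eqref{eq:deriv}. This gives
\[
\log\E Z'^m\le\log\E Z_\delta^m+n\bigl(C_Le^{-J\delta}+o_L(1)\bigr)+O(1),
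\]
with $o_L(1)$ independent of $m$. Theorem~\ref{thm:main} applies to $Z_\delta$, with the functional $S+e^{-\delta}\Psi$. So its rate is at most $\Sigma_J+\delta\ph/2$. Apply Markov's inequality to $Z'^m$. Then let $m\to0$, $\rho\to0$, $J\to\infty$, $\delta\to0$ and $L\to\infty$, in this order.
\end{proof}

\subsection{The equations for the profile}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(a)]
Since $S(q)$ is finite, $q(u)<1$ for all $u<1$. Define
\[
D(t)=\Gamma_q(t)-\int_0^t\lambda^{-2},\qquad M(t)=\frac1{\lambda(t)}\Bigl(\int PF\,\dd h-1\Bigr).
\]
Equation~\eqref{eq:ito} gives
\begin{equation}\label{eq:DM}
\partial_tD=\lambda^{-2}\Bigl(\int PF^2\dd h-1\Bigr),\qquad \partial_tM=x\,\partial_tD .
\end{equation}
The second relation is of the type introduced by Sompolinsky~\cite{Somp}.

By Eq.~\eqref{eq:FK}, the first variation of $\cP$ is $\frac12\int D\,\delta x\,\dd t$, for $\delta x$ supported away from $1$. Let $t<1$ lie in the closure of the range of $q$. Moving a little mass of $\dd x$ from near $t$ to any $t'<1$ cannot decrease $\cP$. So $t$ maximizes $t'\mapsto\int_0^{t'}D$ on $[0,1)$. As $D(0)=\Gamma_q(0)>0$, we get
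\[
t>0,\qquad D(t)=0,\qquad \partial_tD(t)\le0 .
\]
If $t$ is not isolated, then $\partial_tD(t)=0$. This proves the claims about $\int PF^2$. It also gives $\kappa(y)=(m^2/r)\int_0^{q(my)}\lambda^{-2}$. Hence
\[
y\kappa(y)-\int_1^y\kappa=\frac mr\int_0^{q(my)}\frac x{\lambda^2}\,\dd t=\frac1{\gamma(y)}-\frac1{\gamma_*}.
\]

At $t=0$ we have $P'=(1+mf')P$. Integration by parts gives $\int Pf'=|\Psi|$ and $-r\int Pf''=r|\Psi|+m\Gamma_q(0)$. Thus $M(0)=r|\Psi|+mD(0)-1/\lambda_*$. Now integrate the second relation in Eq.~\eqref{eq:DM} by parts, using $x(0)=m$ and $D=0$ on the support of $\dd x$. At every $t$ in the range of $q$ we obtain $M(t)=r|\Psi|-1/\lambda_*$. This is the third relation in Eq.~\eqref{eq:EL}.
\end{proof}

\subsection{Decay of the profile and the number of steps}

\begin{proof}[Proof of Theorem~\ref{thm:profile}(b)]
First consider the trial path $q\equiv1-m$. It has $\lambda_*\le2m$ and $2mS\le\log2$. By Eq.~\eqref{eq:hard}, it also has $m\Psi\le-\int(1-e^{-h_-^2/4r})\,\dd\nu$, a negative multiple of $\ph$. So $\Sigma_J<0$ for large $\ph$.

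Now let $q$ be a minimizer. Since $m\cP(q)\le\Sigma_J<0$,
\begin{equation}\label{eq:neg}
mS+|\Sigma_J|\le m|\Psi|\le\ph/2 .
\end{equation}

\emph{Bounds on $\Pi$.} Restrict the integral defining $S$ to $t\le1-\lambda_*$. Using $\lambda\le\lambda_*$ and $\lambda_*\ge m$, we get $2S\ge1/\lambda_*-1+\log m$. For $r\ge2$ this gives $mS\ge1/\gamma_*-o(1)$ as $m\to0$. Hence $|\Sigma_J|/2\le\Pi\le\ph/2$ for small $m$.

\emph{A bound on $\gamma_*$.} Let $t_0$ be the first time at which $x\ge\lambda_*/2$. Then $\lambda(t_0)\ge\lambda_*/2$ as well. By Eq.~\eqref{eq:hard}, $\sqrt{|f|}$ has Lipschitz constant $(2r\lambda)^{-1/2}$ in $h$, so $|f(t_0,h)|\le C(1+h^2)/\lambda_*$. Using no control before $t_0$ gives the same bound at $t=0$. Split the integral defining $\Psi$ at $h=L$:
\[
|\Sigma_J|\le m|\Psi|\le\frac{C_L}{\gamma_*}+\int_{h>L}\bigl(1-\Theta(h/\sqrt r)\bigr)\dd\nu .
\]
Taking $L$ large shows that $\gamma_*\le C$.

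\emph{Decay.} Let $t=q(my)$, so that $x(t)\ge my$. Integration by parts and Eq.~\eqref{eq:hard} give
\begin{align*}
\int e^hF(1-F)\,\dd h&\le\int_{-\infty}^0(1-F)\,\dd h+\int_0^\infty e^hF\,\dd h\\
&\le2r\lambda f'(t,0)+r\lambda\int_0^\infty e^hf'\,\dd h\le C\sqrt{\frac{\lambda(t)}{x(t)}}\le C\sqrt{\frac{\gamma(y)}y}.
\end{align*}
Combining this with Eqs.~\eqref{eq:EL} and~\eqref{eq:dens},
\[
\Pi\gamma(y)\le\int PF(1-F)\,\dd h\le C\,\frac{\gamma_*}{\gamma(y)}\sqrt{\frac{\gamma(y)}y}.
\]
So $\gamma(y)\le Cy^{-1/3}$. Since $\Delta(my)\le\gamma(y)/y$, letting $y\to1/m$ gives $\Delta(1^-)\le Cm^{4/3}$.

\emph{The number of steps.} Suppose that along a sequence $m\to0$ some minimizers take a fixed number $k$ of values. Let their breakpoints be $1=y_0<\dots<y_k=1/m$. Along a subsequence, there is an $l$ such that $y_l$ stays bounded and $y_{l+1}\to\infty$. On $[y_l,y_{l+1})$, the function $\gamma$ is a constant at most $Cy_{l+1}^{-1/3}$, which tends to zero. By Eq.~\eqref{eq:Salt},
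\[
2mS=m\log\lambda_*+\int_1^{1/m}\log\frac{\gamma_*}{\gamma(y)}\,\frac{\dd y}{y^2}.
\]
The first term tends to zero, the integrand is non-negative, and $\gamma_*\ge r$. So $mS\to\infty$, which contradicts Eq.~\eqref{eq:neg}.
\end{proof}

\section{Discussion and outlook}

For caged spheres with random shifts, Theorem~\ref{thm:main} justifies the continuation to non-integer $m$, the hierarchical ansatz, and the use of one profile for all particles. It also selects the stationary point: it is the global minimum over $\Delta\le r$. The proof uses two features of spheres. The potential is a convex function of the gap, and the number of neighbors grows exponentially with the gap. Together they make $\Psi$ concave, and concavity enters both the upper and the lower bound.

Several questions remain.

(i) \emph{Spheres without shifts.} Our interpolations add constraints independently. In Euclidean space, long cycles correlate the constraints, and we do not know how to control this.

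(ii) \emph{The scaling regime.} Theorem~\ref{thm:profile} gives the exponent $1/3$ where $0.41574$ is expected. The estimate~\eqref{eq:dens} is the natural place to improve. It would be interesting to carry the analysis of~\cite{OAI2} over to the present functional.

(iii) \emph{Larger cages.} The Kauzmann transition is predicted at $\ph$ of order $\log d$. Reaching it requires estimates that remain uniform when $r$ and $\ph$ grow with $d$.

\end{document}
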